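# Threshold Group Testing at the Optimal Rate in a Number of Stages Independent of the Number of Defectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test with threshold $u$ tells whether a pool contains at least $u$ of the $s$ defective members of a set of $t$ samples. We consider zero-error search in the worst case, with $s$ known and fixed and $t\to\infty$. For every $u\ge2$ we show that a number of stages depending only on $u$ suffices, for all sufficiently large $s$, to attain the information-theoretic bound of $s\log_2t(1+o(1))$ tests. For classical tests ($u=1$) we attain this bound for every $s$ in an absolute constant number of stages, provided that one stage may use at most $s$ tests with threshold 2. The main tool is a procedure in which an isolated defective relays information about the others.

## I. Introduction

In the group testing problem of Dorfman [1], $s$ defectives have to be found among $t$ items by testing pools. Damaschke [2] introduced tests with a threshold. We call a test a *$u$-test* if it is positive exactly when the pool contains at least $u$ defectives. Classical tests are 1-tests.

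A $p$-stage algorithm makes its tests in $p$ parallel batches. The pools of a batch, and their number, may depend on the earlier outcomes. Let $N_p(t,s,u)$ be the smallest worst-case number of $u$-tests with which a deterministic algorithm with at most $p$ stages finds a set of exactly $s$ defectives. Put
$$R_p(s,u)=\liminf_{t\to\infty}\frac{\log_2t}{N_p(t,s,u)}.$$
Counting gives $R_p(s,u)\le1/s$. We ask whether equality can be reached without letting $p$ grow with $s$.

### A. Previous results

For classical tests, one stage gives rate $O(\log s/s^2)$ [3], while two stages give rate $\Omega(1/s)$ [4], [5]. For two defectives, the exact rate $1/s$ was reached with four stages in [6] and with two stages by Vorobyev [7]. He later reached it for three defectives with five stages [8], and attained the counting bound for an edge of an arbitrary graph with three stages [9].

Our starting point is [7]. It asks for algorithms of optimal rate for larger $s$, and suggests applying its hypergraph approach to threshold tests.

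Adaptive threshold testing was studied in [2] and non-adaptive worst-case designs in [10]. The recent papers [11], [12] treat random defective sets with a small probability of error. In [13], also in the probabilistic setting, each test may choose its threshold. We know of no earlier zero-error algorithm with rate $1/s$ and a number of stages independent of $s$, either for a fixed threshold or for selectable thresholds.

Several ingredients have earlier sources. The relay is modelled on the feedback scheme of Cover and Leung [14], in which senders learn each other's messages and then resolve the receiver's list. Lemma 1 is the sorting by degrees used in [9]. The moment argument in Lemma 3 follows [15] and replaces the count of bad configurations in [7]. Lowering a threshold by adding known defectives to a pool is a standard device.

### B. Outline

Section II contains notation and two elementary procedures. In Section III we prove Theorem 1, on classical tests supplemented by one stage of 2-tests. In Section IV we prove Theorem 2, on tests with a single threshold $u\ge2$. Section V concludes the paper. Two random coding lemmas are proved in the Appendix.

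## II. Preliminaries

Logarithms are binary. A *constant* depends on neither $s$ nor $t$. The terms $o(\cdot)$ and $O_s(\cdot)$ refer to $t\to\infty$ and may depend on $s$ and on the constants.

Let $\ell$ be the least multiple of 4 with $\ell^2\ge\log t$, and put $L=\ell^2=(1+o(1))\log t$. After adding non-defective items, we identify the items with $\{0,1\}^L$. A *segment* is a set of $\ell$ bit positions. A pool is *occupied* if it contains a defective.

We use two known facts about at most $T$ disjoint pools, where $T\ge2$, of which at most $g$ are occupied.

- **(F1)** The occupied pools can be found in one stage with $O(g^2\log T)$ 1-tests [16].
- **(F2)** They can be found in two stages with at most $Cg\log T$ 1-tests, where $C\ge1$ is an absolute constant [4].

**Lemma 1.** *Suppose that a pool contains exactly one defective. Let each item have an attribute $z$ of weight $\omega(z)\ge0$, where $\sum_z\omega(z)\le1$ and the defective's attribute has weight at least $2^{-m}$. Then this attribute $z$ can be found in two stages with at most $\log(1/\omega(z))+\log(m+2)+2$ 1-tests inside the pool.*

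*Proof.* First test the binary digits of $i=\lceil\log(1/\omega(z))\rceil$. At most $2^i$ attributes have this value of $i$. Number them and test the $i$ digits of that number. ∎

If a partition of the items has $k$ occupied cells, we call $s-k$ its *excess*.

**Lemma 2.** *Suppose that the occupied cells of a partition with excess $r$ are known. Refine the partition by $b$ further bits, and let $r'$ be the new excess. For every constant $0<\beta\le1$, the new occupied cells can be found in $O(\log(2/\beta))$ stages with at most*
$$(s-r'/2+\beta r)\,b+o(L)$$
*1-tests.*

*Proof.* We read the bits in blocks of lengths $b_1,b_2,\dots$. Let $r_i$ be the excess after block $i$, with $r_0=r$, and let $\Delta_i=r_{i-1}-r_i$.

Encode the values of block $i$ by a constant-weight code of length $b_i+O(\log L)$, and test this code on each occupied cell. The outcome is a codeword if and only if all defectives of the cell have the same value. The remaining cells contain at most $2\Delta_i$ occupied subcells in total. If there are no remaining cells, the block has been read.

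Otherwise apply (F2) to their subcells with $g=\lfloor r_{i-1}/(2C)\rfloor$, aborting if its budget would be exceeded. Check the answer by testing each of the at most $g$ reported subcells and the union of all the others. If this attempt fails, or if $g=0$, then $r_{i-1}<4C\Delta_i$. In that case apply (F2) with $g=2r_{i-1}$.

With $C_1=8C^2$, the block takes at most six stages and
$$(s-r_{i-1}/2+C_1\Delta_i)\,b_i+O_s(\log L)$$
tests. The main terms sum to
$$(s-r'/2)\,b+\sum_i\Delta_i\Big(C_1b_i-\tfrac12(b_1+\dots+b_i)\Big).$$
Take $b_i=\lceil(\beta b+\frac12\sum_{j<i}b_j)/C_1\rceil$, shortening the last block. Each bracket is then at most $\beta b+C_1$, and $\sum_i\Delta_i\le r$. The lengths grow geometrically, so there are $O(\log(2/\beta))$ blocks. ∎

## III. Algorithm with one stage of 2-tests

**Theorem 1.** *There is an absolute constant $p$ such that, for every fixed $s\ge1$, all $s$ defectives can be found in $p$ stages with $s\log t(1+o(1))$ tests in the worst case. All tests are classical, except for one stage of at most $s$ 2-tests.*

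The proof rests on two lemmas. The first describes the opening stages, which either isolate a constant fraction of the defectives or get ahead of the counting bound. We state it for every threshold.

**Lemma 3.** *For every $u\ge1$ there are constants $\rho,\delta_0,\kappa>0$ with the following property. Let $s\ge1$ if $u=1$, and $s\ge8u$ otherwise. There is a procedure with at most $\rho$ stages of $u$-tests, whose pools depend only on one given segment, and which ends in a* success *or a* stop*. Let $N$ be the number of tests made. Let $H$ be the set of $s$-tuples of segment values, with repetitions allowed, that agree with the outcomes.*

1. *Always $N+\log|H|\le s\ell+o(\ell)$.*
2. *After a stop, $N+\log|H|\le(1-\kappa)s\ell+o(\ell)$.*
3. *After a success, at least $\delta_0s$ defectives have a segment value shared with no other defective. If $u\ge2$, the procedure also exhibits $u$ disjoint pools with exactly one defective each.*

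*For $u\ge2$ one can take $\rho=O(u\log u)$ and $\delta_0,\kappa\ge2^{-O(u\log u)}$.*

The set $H$ is an ordered version of the hypergraph of candidates in [7]. To keep the rate $1/s$, we must search it at cost $\log|H|$, although we know little about its structure.

The second lemma does this with the help of one isolated defective, the *relay*. The relay adds a dense word to a sparse union of codewords of all defectives. Given the outcome, that word typically determines a short list containing their values. We therefore only have to read the relay, which Lemma 1 does with negligible loss.

**Lemma 4.** *There are absolute integer constants $K,D\ge2$ with the following property. Fix three disjoint sets of bit positions: a segment $v$, a companion $f$ of $(K+1)\ell$ bits, and a reserve of $DKs\ell$ bits. Suppose that we know a pool with exactly one defective, and a set $H$ that contains the $s$-tuple of the defectives' values $v$.*

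*Then six stages of 1-tests find the set $V$ of pairs $(v,f)$ of the defectives, together with the first $h$ reserve bits of the relay, where $h\le DKs\ell$ depends only on $s$ and $\ell$. The number of tests is at most*
$$\log|H|+s(K+1)\ell+h-(s-|V|)\ell+O_s(\log\ell).\tag{1}$$

For $0<\delta\le1/4$, put $\alpha=\delta/(8DK)$ and $B=\lfloor\alpha\ell\rfloor$. Divide the $L$ positions into four quarters. In the first quarter choose $B$ *special* segments and a companion for each, all disjoint. Given sets $H_1,\dots,H_B$ containing the defectives' tuples on the special segments, define
$$\Lambda=\sum_{j=1}^B\log|H_j|+s(L-B\ell).$$

**Proposition 1.** *Allow 1-tests and one stage of at most $s$ 2-tests, and suppose that such sets $H_j$ are known.*

1. *If we know a special segment on which at least $\delta s$ defectives have unshared values, then $\Lambda+o(L)$ tests in $O(\log(1/\alpha))$ stages find all defectives.*
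2. *In any case, for every constant $0<\beta\le1$, they can be found with $\Lambda+\beta sL+o(L)$ tests in $O(\log(1/(\alpha\beta)))$ stages.*

*Proof of Theorem 1.* Take $u=1$ and $\delta=\min(\delta_0/2,1/4)$. Run Lemma 3 on all special segments in parallel, and let $N_0$ be the total number of tests.

If some segment succeeds, then $N_0+\Lambda\le sL+o(L)$, and part 1 of Proposition 1 finishes the search. If all segments stop, then
$$N_0+\Lambda\le sL-\kappa\alpha sL+o(L),\tag{2}$$
and we use part 2 with $\beta=\kappa\alpha/2$. All constants involved are absolute. ∎

*Proof of Proposition 1.* 1) Find the occupied values of the given segment by (F1), at cost $O_s(\ell)=o(L)$. One 2-test per occupied value shows which values belong to exactly one defective. These defectives, at least $\delta s$ in number, are the relays.

Distribute the special segments evenly among the relays. The segments served by one relay need at most
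$$\lceil B/(\delta s)\rceil\,DKs\ell\le L/8+o(L)$$
reserve bits, so they can be given disjoint reserves in the third quarter. Run Lemma 4 for all special segments in parallel, obtaining $V_1,\dots,V_B$.

Now partition the items by all special segments and companions. The occupied cells lie in $V_1\times\dots\times V_B$, which has at most $s^B$ elements. By (F1) they can be found with $O_s(B)=o(L)$ tests. The excess $r$ of this partition satisfies $r\le s-|V_j|$ for every $j$. Hence the negative terms in (1) save at least $rB\ell\ge\alpha rL/2$ tests.

Each relay is alone in its cell, so its unread bits cost one test each. Apply Lemma 2 to the other cells and all their unread bits, with parameter $\alpha/2$. This costs one test per bit and defective, plus at most $\alpha rL/2+o(L)$, which the saving covers.

In total, we have paid $\sum_j\log|H_j|$ for the special segments and one test for every other bit of every defective. This is $\Lambda+o(L)$.

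2) Apply Lemma 2 to the trivial partition and the second quarter. Let $r'$ be the resulting excess.

If $r'\ge s/4$, apply Lemma 2 again to all remaining bits, ignoring the sets $H_j$. The total is at most $sL-sL/32+\beta sL+o(L)$. This suffices, because $\Lambda\ge(1-\alpha)sL$ and $\alpha\le1/32$.

If $r'<s/4$, at least $s-2r'>s/2$ cells contain exactly one defective. Identify them by 2-tests and continue as in part 1, including the second quarter among the bits that define the partition. That quarter has cost at most $(1+\beta)sL/4+o(L)$ tests, so the bound follows. ∎

## IV. Algorithm for threshold $u$

**Theorem 2.** *For every $u\ge2$ there are $p(u),s_0(u)\le2^{O(u\log u)}$ such that*
$$R_{p(u)}(s,u)=\frac1s\qquad\text{for all }s\ge s_0(u).$$

Complementing the pools gives the same conclusion for threshold $s-u+1$.

Once $u-1$ defectives are known, we can simulate 1-tests and 2-tests on the other items by adding $u-1$ or $u-2$ of them to a pool. After a success in Lemma 3, they can be found without loss. If all segments stop, we pay for them using the next proposition.

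**Proposition 2.** *Let $0<\beta\le1$ and $s\ge C_2u^2/\beta$, where $C_2$ is a suitable absolute constant. Then $u-1$ defectives can be found in $O(u^2/\beta)$ stages with at most $\beta sL+o(L)$ $u$-tests.*

*Proof of Theorem 2.* Put $\delta=\min(\delta_0/2,1/4)$ and run Lemma 3 on all special segments. The resulting sets $H_j$ are invariant under permutations of the coordinates. Write $H_j(v)$ for the set of $(s-1)$-tuples that complete $v$ to a member of $H_j$.

Suppose that some segment succeeds, giving disjoint pools $P_1,\dots,P_u$ with one defective each. A 1-test inside one of them is simulated by adding the other $u-1$ pools. Give an item $x$ with special segments $x_1,\dots,x_B$ the weight
$$\omega(x)=2^{-(L-B\ell)}\prod_j\frac{|H_j(x_j)|}{|H_j|}.$$
These weights sum to 1, and positive weights are at least $2^{-sL}$.

Find the defective $x\in P_1$ by Lemma 1. Replacing $s$ by $s-1$ and each $H_j$ by $H_j(x_j)$ decreases $\Lambda$ by exactly $\log(1/\omega(x))$. This covers the tests just made, up to $o(L)$. Repeat for $P_2,\dots,P_{u-1}$.

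For $s\ge2u/\delta_0$, at least $\delta s$ unknown defectives still have unshared values on the successful segment. Part 1 of Proposition 1 therefore finishes the search, with $sL+o(L)$ tests in total.

If all segments stop, (2) holds. Put $\beta=\kappa\alpha/2$ and find $u-1$ defectives by Proposition 2. Pass to the corresponding sections of the sets $H_j$, which does not increase $\Lambda$. Then use part 2 of Proposition 1. The two losses of $\beta sL$ are covered by (2).

The bounds on $p(u)$ and $s_0(u)$ follow from those in Lemma 3. ∎

*Proof of Proposition 2.* We first describe a classical algorithm $\mathcal A$. For an integer $q\le s$, it finds one defective in a pool containing between 1 and $s$ of them, using $O(q)$ stages and $O(sL/q)$ tests.

Put $b=\lceil L/q\rceil$ and $g=8\lceil s/q\rceil$. A random map $\{0,1\}^b\to\{1,\dots,g\}$ sends a given $g$-set to at most $g/4$ values with probability at most $2^g4^{-g}$. So there are $b+1$ maps such that every $g$-set has more than $g/4$ images under one of them.

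Apply these maps to the next $b$ unread bits, padded if necessary, and test all $g(b+1)$ preimages within the current pool.

- If some map has more than $g/4$ positive preimages, keep one of them. This discards at least $g/4$ defectives, so it happens at most $q$ times.
- Otherwise fewer than $g$ values of the block are occupied. Find them by (F2) and keep one. After at most $q$ such steps, a single item remains.

Each step takes at most three stages and $O(gb)$ tests, as required.

Now return to $u$-tests. Maintain a negative pool $T$, initially empty. Run $\mathcal A$ on the complement of $T$, answering a query $P$ by the $u$-test of $T\cup P$. Abort if $\mathcal A$ cannot continue within its budgets. If it outputs $x$, also test $T\cup\{x\}$. If this test is positive, then $x$ is defective and $T$ contains exactly $u-1$ defectives.

Otherwise let $P_1,\dots,P_m$ be the queries answered negatively, including $\{x\}$ if there was an output. Positive answers are always correct. If the negative ones were also correct, $\mathcal A$ would have output a defective $x$, contradicting the answer for $\{x\}$. So some $P_i$ is occupied.

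Test all the pools $T\cup P_1\cup\dots\cup P_i$ in one stage. If all are negative, take the last one as the new $T$. If the first positive one has index $i$, take $T\cup P_i$. In both cases $T$ stays negative and gains a defective. Thus at most $u$ runs are needed.

Finally, for $P\subset T$, the pool $(T\setminus P)\cup\{x\}$ is negative exactly when $P$ is occupied. Hence (F1) finds the defectives of $T$. The total cost is $O(usL/q+u^2L)$. Take $q$ to be a sufficiently large constant multiple of $u/\beta$. ∎

## V. Conclusion

For every fixed threshold $u\ge2$ and all large fixed $s$, the information-theoretic bound is attained in a number of stages independent of $s$. For classical tests, the same holds once a single stage of 2-tests is allowed. The codes are obtained by a probabilistic argument, and the constants are very large.

We do not settle the purely classical case. Our algorithm uses 2-tests only to certify which pools contain a single defective. It is natural to ask whether this certificate can be avoided, and whether $p(u)$ can be bounded independently of $u$.

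## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[2] P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, 2006.

[3] A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," *Probl. Peredachi Inf.*, vol. 18, no. 3, 1982.

[4] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, vol. 34, 2005.

[5] A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, and V. Yu. Shchukin, "Bounds on the rate of disjunctive codes," *Probl. Inf. Transm.*, vol. 50, 2014.

[6] A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, and V. Yu. Shchukin, "On a hypergraph approach to multistage group testing problems," in *Proc. IEEE ISIT*, 2016.

[7] I. Vorobyev, "A new algorithm for two-stage group testing," in *Proc. IEEE ISIT*, 2019; arXiv:1901.06740.

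[8] I. Vorobyev, "Optimal multistage group testing algorithm for 3 defectives," arXiv:2001.08005.

[9] I. Vorobyev, "Note on generalized group testing," arXiv:2211.04264.

[10] M. Cheraghchi, "Improved constructions for non-adaptive threshold group testing," *Algorithmica*, vol. 67, 2013.

[11] R. van der Hofstad, N. Müller, and C. Riddlesden, "An information-theoretic analysis of threshold group testing," arXiv:2606.11353.

[12] A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. Müller, C. Riddlesden, and O. Scheftelowitsch, "Algorithms for threshold group testing," arXiv:2606.27127.

[13] T.-K. Tran, D. McMorrow, and J. Scarlett, "Group testing with selectable thresholds," arXiv:2607.14448.

[14] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[15] S. Janson, K. Oleszkiewicz, and A. Ruciński, "Upper tails for subgraph counts in random graphs," *Israel J. Math.*, vol. 142, 2004.

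[16] D.-Z. Du and F. K. Hwang, *Combinatorial Group Testing and Its Applications*, 2nd ed. World Scientific, 2000.

## Appendix

### Proof of Lemma 3

**Step 1: a sequence of fair tests.** Consider $s$ independent, identically distributed points, each lying in a set $I$ with probability $a$. Let $X$ be the number of points in $I$, and choose $a$ so that $\Pr(X\ge u)=1/2$. Chebyshev's inequality gives $sa\le4u$. For $u=1$ we have $a=1-2^{-1/s}$, so $sa\le\ln2$. In all cases $a\le1/2$.

We define a sequence of tests, each with a *desired* outcome. Let $G_k$ be the event that the first $k$ outcomes are the desired ones. We arrange that $\Pr(G_k)=2^{-k}$. The first test is $I$, with desired outcome positive. For $u=1$ it is the only test.

For $u\ge2$, split $I$ into equiprobable classes $A_1,\dots,A_u$. For $i=1,\dots,u$ in turn, put $J=I\setminus A_i$ and repeat the following step:

- Using fresh independent randomness, delete each point from $A_i$ with probability $\tau$, and from $J$ with probability $\min(1,4\tau)$.
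- Test $I\setminus(A_i\cup J)$, with desired outcome negative.

If this is test number $k$, choose $\tau$ so that $\Pr(G_k\mid G_{k-1})=1/2$. Such a value exists by continuity, since this probability is 1 at $\tau=0$ and 0 at $\tau=1$. We move to the next $i$ after the first step with $\tau\ge1/4$, which empties $J$.

Suppose all outcomes are the desired ones. Then $I$ has at least $u$ points, and each $I\setminus A_i$ has at most $u-1$. So every class is nonempty. The classes are disjoint and $u\ge2$, hence each has exactly one point.

We next bound the number of tests. We have $\Pr(X=u)\ge1/(64u)$. Indeed, if $u$ is at most the mode of $X$, use $\Pr(X<u)=1/2$. Otherwise use $\Pr(u\le X<16u)\ge1/4$, which follows from Markov's inequality.

Let $\mathcal E$ be the event that $X=u$ and each current class has one point. Initially $\Pr(\mathcal E)\ge u^{-u}/(64u)$, and each step multiplies this probability by $1-\tau$. The event $\mathcal E$ implies all desired outcomes so far.

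By Jensen's inequality,
$$\mathbb E[X\mid G_{k-1}]\le\log\big(2^{k-1}\mathbb E2^X\big)\le k+6u.$$
Given $G_{k-1}$, a positive outcome requires a deletion. If $\tau\ge1/4$, a negative outcome requires a survivor in $A_i$. Therefore
$$\tau\ge\frac1{8(k+6u)},\qquad1-\tau\ge\frac1{2(k+6u)}.\tag{3}$$
At most $u$ steps have $\tau\ge1/4$. After $k$ tests we thus have
$$2^{-k}\ge\Pr(\mathcal E)\ge\frac{u^{-u}}{64u}\Big(\frac34\Big)^k(2k+12u)^{-u}.\tag{4}$$
So the sequence has at most $\rho=O(u\log u)$ tests, uniformly in $s$. For $u=1$ take $\rho=1$.

**Step 2: a statistic for each test.** For a single point put $\psi_1=\mathbf1_I-a$. For $k\ge2$ put
$$\psi_k=\mathb1_{A_i^{\rm new}}-(1-\tau)\mathbf1_{A_i^{\rm old}}.$$
Let $\phi_k$ be the sum of $\psi_k$ over the $s$ points. Then $|\phi_k|\le X+4u$, and $\phi_k$ has mean zero given the outcomes of tests $1,\dots,k-1$. We claim that
$$\mathbb E[\phi_k\mathbf1_{G_k}]\ge\gamma\tag{5}$$
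for a constant $0<\gamma\le1/4$, with $\gamma\ge2^{-O(u\log u)}$ when $u\ge2$.

For $k=1$, the left side is $\operatorname{Cov}(X,\mathbf1_{X\ge u})\ge1/4$. For $k\ge2$, condition on everything except the new deletions from $A_i$. Both factors are nondecreasing in the survival indicators, so by Harris's inequality the conditional expectation is nonnegative.

That expectation equals $\tau(1-\tau)$ if $\mathcal E$ held before the step and no point remains in $J$. This has probability at least $\Pr(\mathcal E)\tau^{u-1}$. Now (3) and (4) give (5).

Put $\Gamma=2^\rho e^{11u}$. Since $\mathbb Ee^{X+4u}\le e^{11u}$, we have $\mathbb E[e^{|\phi_k|}\mid G]\le\Gamma$ for every event $G$ of probability at least $2^{-\rho}$.

**Step 3: the procedure.** Let $M=\lfloor\ell/(14a\log\Gamma)\rfloor$. A *label* is a sequence of $M$ points, one for each of $M$ *copies*. Call a label *typical* if

- at most $1.01aM$ of its points lie in $I$, and
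- for every $k$, the sum of $\psi_k$ over its points has absolute value at most $M^{2/3}$.

For large $\ell$, a label of independent points is typical with probability at least $1/2$. Assign to each segment value an independent label conditioned on being typical.

Initially all copies are live. At stage $k$, for each live copy, test the pool of items whose point in that copy belongs to test set number $k$. A copy stays live if it gives the desired outcome. Stop if less than a fraction $0.45$ of the live copies stay live. Succeed if the last stage ends without a stop.

For $u=1$, success implies that the defectives have at least $0.45/(1.01a)>0.64s$ distinct values. Hence more than $s/4$ of them have unshared values.

For $u\ge2$, each of the at least $0.45^\rho M$ surviving copies gives $u$ disjoint pools with exactly one defective each. Such a defective has an unshared value, and it can occur in at most $1.01aM$ copies. So there are at least $0.45^\rho s/(5u)$ such defectives. This proves part 3.

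**Step 4: the probability of a transcript.** Fix a transcript with $N$ tests. If it stops at stage $k$, put
$$\gamma_1=0.1\cdot0.45^\rho\gamma,\qquad\theta=\gamma_1/(2\Gamma).$$
If it succeeds, put $\theta=0$ and $k=1$. For a copy $c$, let $g_c$ be $e^{\theta\phi_k}$ times the indicator that this copy agrees with the transcript. Let $Q=\prod_c\mathbb Eg_c$, where the expectations are over independent unconditioned points.

For a success, $Q=2^{-N}$. For a stop, consider the mean of $\phi_k$ given the outcomes of a copy. It is zero if the copy died before stage $k$. By (5), it is some $e_k\ge\gamma$ if the copy survived stage $k$, and $-e_k$ if it died there. These means sum to at most $-\gamma_1M$. Using $e^{\theta x}\le1+\theta x+\theta^2e^{|x|}$, we get
$$Q\le2^{-N}\exp\big(-\gamma_1^2M/(4\Gamma)\big).\tag{6}$$

Now fix typical labels for $j$ of the $s$ positions.

- If none of their points in copy $c$ lies in $I$, the conditional mean of $g_c$ is at most $(1-a)^{-j}\mathbb Eg_c\le4^{aj}\mathbb Eg_c$.
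- If $d\ge1$ of them lie in $I$, it is at most $e^{d+11u}\le\Gamma^{3d}\mathbb Eg_c$. Here we used $\mathbb Eg_c\ge2^{-\rho}/\Gamma$, which follows from Jensen's inequality.

The numbers $d$ sum to at most $2ajM$. So the conditional mean of $\prod_cg_c$ is at most $\Gamma^{7ajM}Q\le2^{j\ell/2}Q$.

Whenever $s$ typical labels produce the transcript, $\prod_cg_c\ge e^{-sM^{2/3}}$. Conditioning the other labels on being typical costs a factor of at most $2^s$. Hence, given any $j$ labels, the transcript has probability at most
$$2^{j\ell/2+o(\ell)}Q.\tag{7}$$

**Step 5: all transcripts at once.** Put $m=\rho M+1$. Condition on the labels of a set $W$ of at most $ms$ values. Call a position of a tuple *marked* if its value lies in $W$ or is repeated in the tuple. The number of tuples with $j$ marked positions is at most
$$s^s(ms+1)^s2^{(s-j/2)\ell}.$$
The unmarked positions have independent labels. By (7), the conditional mean of $|H|$ is at most $E_0=2^{s\ell+o(\ell)}Q$.

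Expanding $|H|^m$ and conditioning successively gives $\mathbb E|H|^m\le E_0^m$. Thus $\Pr(|H|\ge2E_0)\le2^{-m}$. There are at most $2^{\rho M}$ transcripts, so some labelling has $|H|<2E_0$ for all of them.

This proves part 1. Part 2 follows from (6) and $M\ge s\ell/(56u\log\Gamma)-1$. ∎

### Proof of Lemma 4

Choose integers $K\ge3(3C+1)$ and $D\ge\max(2^{50},32K)$. Put $n=K\ell$, $N=Dsn$, $w=n/N$, and
$$\nu_i=1-\tfrac12(1-w)^{-i}\quad(0\le i\le s),\qquad\nu=\nu_s.$$
Then $1/2-1/D\le\nu\le\nu_i\le\nu_0=1/2$. We identify binary words of length $N$ with subsets of $\{1,\dots,N\}$.

Each pair $(v,f)$ will receive a codeword $c(v,f)$ of weight $n$. Put $h=\lfloor\log\binom N{\lceil\nu N\rceil}\rfloor$, and encode the first $h$ reserve bits injectively by words $z$ of weight $\lceil\nu N\rceil$.

At the first stage, an item in the relay's pool has column $c(v,f)\cup z$. Every other item has column $c(v,f)$. The outcome $y$ is always *balanced*, meaning that $\big||y|/N-1/2\big|\le2/D$.

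**Step 1: choice of the codewords.** Fix a balanced $y$. Let
$$W_i(U)=\nu_i^{|y|-|U|}(1-\nu_i)^{N-|y|}\quad\text{if }U\subset y,$$
and $W_i(U)=0$ otherwise. This is the probability that the union of $U$ with a Bernoulli($\nu_i$) word is $y$. So for a Bernoulli($w$) word $c$,
$$\mathbb E\,W_i(U\cup c)=W_{i-1}(U).\tag{8}$$

Put $\pi(d)=\Pr(\operatorname{Bin}(d,1-\nu)<n/10)$ and $F(d)=1+2^{n/3}\pi(d)$. We claim that independent uniform codewords of weight $n$ have the following properties with probability tending to 1.

**(a)** For all balanced $y$, all $U\subset y$ with $|U|\le sn$, all $v$ and all $1\le i\le s$,
$$2^{-(n+\ell)}\sum_fW_i\big(U\cup c(v,f)\big)\,F\big(|c(v,f)\setminus U|\big)\le2(N+2)\,W_{i-1}(U).$$

**(b)** Every balanced $y$ contains the codewords of at most $2^{3\ell}$ pairs.

**(c)** For every $Y$ with $|Y|\le sn$, fewer than $N$ pairs satisfy $|c(v,f)\cap Y|\ge n/10$.

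To prove (a), write $d=|c\setminus U|$ and
$$Z=\frac{W_i(U\cup c)F(d)}{W_{i-1}(U)}=\mathbf1_{c\subset y}\,\nu_i^{-d}F(d)\,\frac{W_i(U)}{W_{i-1}(U)}.$$
Using $\nu_i\le1/2$ and $1-x\ge4^{-x}$ for $0\le x\le1/2$, we have
$$\frac{W_{i-1}(U)}{W_i(U)}=(1-w)^{N-|y|}\Big(1-w+\frac w{\nu_i}\Big)^{|y|-|U|}\ge(1-w^2)^{N/2}(1-w)^{5N/D}\ge2^{-11n/D}.$$
Also $\nu_i^{-d}\le2^{n+4n/D}$. Markov's inequality gives $\pi(d)\le4^{n/10}(\nu+(1-\nu)/4)^d$, so
$$\nu_i^{-d}\,2^{n/3}\pi(d)\le2^{n/3+n/5}\,1.26^n\le2^{0.87n}.$$
In particular, $0\le Z\le2^{n+\ell/2}$ for large $\ell$.

A Bernoulli($w$) word has weight $n$ with probability at least $1/(N+1)$. Hence, by (8),
$$\mathbb EZ\le N+1+2^{11n/D}(1/2+2/D)^n2^{0.87n}\le N+2.$$
Property (a) concerns the average of $2^{n+\ell}$ independent copies of $Z$. By the Chernoff bound, each condition fails with probability at most $\exp(-2^{\ell/2}/3)$. There are only $2^{O_s(\ell)}$ conditions.

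For (b), the expected number of pairs is at most $2^{n+2\ell}(1/2+2/D)^n\le2^{2.2\ell}$. The same Chernoff and union bounds apply.

For (c), one pair qualifies with probability at most $2^nD^{-n/10}\le2^{-4n}$, and there are at most $2^{3n}$ pairs. The total failure probability is at most $2^N2^{-nN}$.

Fix codewords satisfying (a)–(c).

**Step 2: a weighted count.** A *configuration* consists of $(v_1,\dots,v_s)\in H$, arbitrary $f_1,\dots,f_s$, and a relay word $z$. The number of configurations is
$$S=|H|\,2^{s(n+\ell)+h}.$$
Put $U_0=\varnothing$, $U_i=U_{i-1}\cup c(v_i,f_i)$ and $d_i=|U_i\setminus U_{i-1}|$. Call the index $i$ *hidden* if $|U_i\setminus(U_{i-1}\cup z)|<n/10$, and let $\lambda$ be the number of hidden indices. We claim that for every balanced $y$,
$$\sum_{\text{configurations}:\ U_s\cup z=y}2^{\lambda n/3}\le S\,2^{-N}N^{O_s(1)}.\tag{9}$$

Up to a factor $N^{O(1)}$, the uniform distribution of the relay word is bounded by the Bernoulli($\nu$) distribution. For a Bernoulli word $z$, the event $U_s\cup z=y$ depends only on coordinates outside $U_s$. The event that $i$ is hidden depends only on $U_i\setminus U_{i-1}$ and has probability $\pi(d_i)$.

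These events are therefore independent, and the average of the summand over $z$ is at most
$$N^{O(1)}\,W_s(U_s)\prod_{i=1}^sF(d_i).$$
Average over $f_s,f_{s-1},\dots,f_1$ in this order, using (a) each time. The result is at most $N^{O_s(1)}W_0(\varnothing)=N^{O_s(1)}2^{-N}$, which proves (9).

**Step 3: the remaining stages.** Given $y$, let $\omega(z)$ be the fraction of the sum in (9) contributed by the relay word $z$. At stages 2 and 3, find $z$ by Lemma 1. If the true configuration has $\lambda$ hidden indices, the first three stages use at most
$$\log S-\lambda n/3+O_s(\log\ell)$$
tests.

Put $Y=y\setminus z$, so that $|Y|\le sn$. Call a pair *visible* if its codeword has at least $n/10$ elements in $Y$. By (c) and (F1), stage 4 finds the occupied visible pairs with $O_s(\log\ell)$ tests. Let their number be $s-j$. Indices that are not hidden give distinct visible pairs, so $j\le\lambda$.

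At most $j$ occupied pairs remain. By (b), they lie in a known list of size at most $2^{3\ell}$. Stages 5 and 6 find them by (F2) with at most $3Cj\ell$ tests.

Since $n/3\ge(3C+1)\ell$ and $j\ge s-|V|$, the total number of tests is at most
$$\log S-(s-|V|)\ell+O_s(\log\ell),$$
which is (1). ∎
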